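# A Short Proof of the Guarantees for Robust Economic Model Predictive Control without Terminal Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the three theorems of Schwenkel, Köhler, Müller and Allgöwer (2019) on tube-based economic Model Predictive Control (MPC) without terminal conditions, under their assumptions. Strict dissipativity, exponential reachability and local controllability at an interior steady state yield recursive feasibility and an average performance bound. A closed-loop dissipation inequality adds practical convergence. Practical asymptotic stability follows if, moreover, the storage function is maximal at the steady state. The proof rests on one construction: an optimal trajectory can be shortened, at a small cost, so that it passes exactly through the steady state. The rotated optimal control problem and the comparison of several turnpike trajectories are not needed.

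## 1. Introduction

Economic MPC controls a system by repeatedly minimizing a finite-horizon cost that need not penalize the distance to a setpoint; see Faulwasser et al. (2018) for a survey. For strictly dissipative and suitably controllable systems, Grüne (2013) and Grüne and Stieler (2014) proved that a long horizon can replace terminal conditions, at the price of a small error. Schwenkel et al. (2019) carried this over to a tube-based scheme for disturbed systems. They obtained a performance bound, practical convergence and practical asymptotic stability.

The laborious part of that analysis is stability. As in Grüne and Stieler (2014), the Lyapunov function is the value function of a second, *rotated* optimal control problem (OCP), whose minimizers differ from those used by the controller. To relate the two problems, Schwenkel et al. (2019) use the turnpike property of both and a lemma comparing initial and final pieces of optimal trajectories. They then find a time window in which five such trajectories are all near the steady state. Stability of the real system takes a further comparison of four trajectories. The later treatment of discounted nominal schemes by Schwenkel et al. (2024) also uses the rotated OCP. Its Lemma 2, which is the closest precursor of our approach, bounds increments of the rotated value function by those of $V_N+\lambda$, where $V_N$ is the original value function and $\lambda$ is the storage function.

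The contribution of this paper is a proof of Theorems 1–3 of Schwenkel et al. (2019) that uses one OCP and modifies one trajectory at a time. We reroute an optimal trajectory *through* the steady state, where it can wait for free (Lemma 1). Three operations on the rerouted trajectory then give what is needed:

- Deleting its first step gives the performance bound and the decrease of $V_N+\lambda$.
- Deleting everything before the steady state gives a lower bound on $V_N+\lambda$.
- Prepending a short initial piece gives an upper bound.

No turnpike theorem or Lyapunov theorem is invoked. As by-products, the $\mathcal{KL}$ estimate is explicit and independent of the horizon, and convergence and stability hold with the same error term.

Several ingredients are known. Deriving proximity to the steady state from dissipativity, and prolonging a trajectory there, follow Grüne (2013). The sum of value and storage function is the usual Lyapunov function when terminal conditions are present (Amrit et al., 2011), and it is used for nonnegative detectable costs by Grimm et al. (2005). Lyapunov bounds with an additive error appear in Faulwasser et al. (2018). The splitting of a long-horizon value into the costs of reaching and leaving the turnpike is studied by Askovic et al. (2023). The treatment of the free nominal initial state, in the feasibility argument and in Section 5, is taken from Schwenkel et al. (2019).

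*Notations.* Norms are Euclidean, $\|x\|_A$ is the distance from $x$ to a set $A$, $\oplus$ is the Minkowski sum, and $\{a..b\}$ is the set of integers from $a$ to $b$. A continuous function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K$ if it is strictly increasing and vanishes at $0$, and of class $\mathcal K_\infty$ if it is also unbounded. It is of class $\mathcal L$ if it decreases to $0$. A $\mathcal{KL}$ function is of class $\mathcal K$ in its first argument and of class $\mathcal L$ in its second.

## 2. Problem Setup

We use the setting of Schwenkel et al. (2019) and keep their numbering of assumptions and theorems. Consider

$$x(t+1)=f(x(t),u(t),w(t)) \tag{1}$$

with $f$ continuous, disturbances $w(t)\in\mathbb W$, and constraints $(x(t),u(t))\in\mathbb Z\subseteq\mathbb R^n\times\mathbb R^m$.

**Assumption 1.** Both $\mathbb W$ and $\mathbb Z$ are compact and convex with nonempty interior, and $0\in\operatorname{int}\mathbb W$.

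The input is parameterized as $u=\pi(x,v)$ with $\pi$ continuous. Put $f_\pi(x,v,w)=f(x,\pi(x,v),w)$ and $\mathbb Z_\pi=\{(x,v)\mid(x,\pi(x,v))\in\mathbb Z\}$. The nominal system is

$$z(k+1)=f_\pi(z(k),v(k),0). \tag{2}$$

**Assumption 2.** There is a set $\Omega\subseteq\mathbb R^n$ such that $x-z\in\Omega$, $(x,v)\in\mathbb Z_\pi$ and $w\in\mathbb W$ imply $f_\pi(x,v,w)-f_\pi(z,v,0)\in\Omega$. Both $\Omega$ and

$$\bar{\mathbb Z}=\{(z,v)\in\mathbb Z_\pi\mid (z+e,v)\in\mathbb Z_\pi\text{ for all }e\in\Omega\}$$

are compact with nonempty interior.

**Assumption 3.** The stage cost $\ell:\mathbb Z_\pi\to\mathbb R$ has a Lipschitz constant $\kappa_\ell>0$.

A *path* of length $T$ consists of states $z(0),\dots,z(T)$ and inputs $v(0),\dots,v(T-1)$ that satisfy (2) and $(z(k),v(k))\in\bar{\mathbb Z}$ for $k<T$. Its *cost* is $\sum_{k<T}\ell(z(k),v(k))$. Let $\bar{\mathbb X}_\infty$ be the set of states from which an infinite path starts. The nominal OCP is

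$$V_N(z)=\min\{\text{cost of a path of length $N$ from $z$}\}, \tag{3}$$

with minimizer $z_N^\star(\cdot;z),v_N^\star(\cdot;z)$, and with $V_N(z)=\infty$ if there is no such path. The robust OCP also chooses the nominal initial state,

$$\hat z(x)\in\operatorname*{arg\,min}\{V_N(z)\mid x-z\in\Omega\}, \tag{4}$$

and is feasible if its value is finite. By compactness and continuity, feasible problems have minimizers. Ties are broken in any fixed way.

At time $t$, the controller computes $z_t=\hat z(x(t))$ and $v_t=v_N^\star(0;z_t)$, and applies $u(t)=\pi(x(t),v_t)$. Define

$$\mathbb Z_{\rm cl}^+(z)=\{\hat z(x)\mid x\in\{z_N^\star(1;z)\}\oplus\Omega\}. \tag{5}$$

Any sequence with $z_{t+1}\in\mathbb Z_{\rm cl}^+(z_t)$ is called a *nominal closed-loop sequence*, and we again write $v_t=v_N^\star(0;z_t)$. Such a sequence need not satisfy (2).

Let $(z_s,v_s)$ minimize $\ell$ over the steady states of (2) in $\bar{\mathbb Z}$. We abbreviate

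$$\ell_s=\ell(z_s,v_s),\qquad |z|=\|z-z_s\|,\qquad |(z,v)|=\|(z,v)-(z_s,v_s)\|.$$

**Assumption 4.** For some $\rho_3>0$, the set $\bar{\mathbb Z}$ contains every $(z,v)$ with $|(z,v)|<\rho_3$.

**Assumption 5** (strict dissipativity). There are $\alpha_\ell\in\mathcal K_\infty$ and a bounded function $\lambda:\mathbb R^n\to\mathbb R$ such that, on $\bar{\mathbb Z}$,

$$\lambda(f_\pi(z,v,0))\le\lambda(z)+\ell(z,v)-\ell_s-\alpha_\ell(|(z,v)|). \tag{6}$$

**Assumption 6** (exponential reachability). There are $c_1>0$ and $\rho_1\in[0,1)$ such that every $z\in\bar{\mathbb X}_\infty$ starts an infinite path with $|(z(k),v(k))|\le c_1\rho_1^k$ for all $k$.

As in Schwenkel et al. (2019, Remark 1 and Proposition 1), these constants do not depend on $z$.

**Assumption 7** (local controllability). There are $\rho_2,c_2>0$ and an integer $M\ge1$ such that, whenever $|y|,|y'|<\rho_2$, system (2) can be steered from $y$ to $y'$ in $M$ steps with $|(z(k),v(k))|\le c_2\max\{|y|,|y'|\}$ for $k<M$.

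## 3. Performance Bound

In this section we construct the rerouted path and deduce the performance bound. Adding constants to $\ell$ and $\lambda$ affects neither the controller nor the theorems, so from now on

$$\ell_s=0,\qquad\lambda(z_s)=0.$$

Assumptions 1–7 have four immediate consequences.

*Dissipation.* Summing (6) along a path of length $T$ and cost $J$ gives

$$0\le\sum_{k<T}\alpha_\ell(|(z(k),v(k))|)\le J+\lambda(z(0))-\lambda(z(T)). \tag{7}$$

*Bounded value.* By Assumptions 3 and 6, for every $N$,

$$V_N(z)\le B:=\frac{\kappa_\ell c_1}{1-\rho_1}\qquad\text{for }z\in\bar{\mathbb X}_\infty. \tag{8}$$

*Links.* Fix $0<\rho<\min\{\rho_2,\rho_3/c_2\}$ and put $K=M\kappa_\ell c_2$. If $|y|\le\rho$, Assumptions 3, 4 and 7 give a path from $y$ to $z_s$ and a path from $z_s$ to $y$, each of length $M$ and cost at most $K|y|$. We call these paths *links*.

*Waiting.* A path from $y$ that has length at most $N$ and visits $z_s$ costs at least $V_N(y)$. Indeed, inserting copies of the step $(z_s,v_s)$ brings its length to $N$ without changing its cost.

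Put $D=B+2\sup|\lambda(\cdot)|$, where the bars denote the absolute value, and define $r,\delta\in\mathcal L$ by

$$r(N)=\alpha_\ell^{-1}\Big(\frac{8MD}{N+1}\Big),\qquad\delta(N)=(3M\kappa_\ell+2K)\,r(N). \tag{9}$$

Fix an integer $N_0\ge6M+3$ with $r(N_0)\le\rho$. This threshold serves for all results below. When $N$ is fixed, we write $r$ and $\delta$ for $r(N)$ and $\delta(N)$.

**Lemma 1** (shortcut). *Let Assumptions 1–7 hold, $N\ge N_0$ and $V_N(z)\le B$. Then there is a path from $z$, of length $N-M$ and cost at most $V_N(z)+\delta$, that begins with the input $v_N^\star(0;z)$ and is at $z_s$ at some time $k\ge1$.*

**Proof.** Take the optimal path from $z$. The sum in (7) is at most $D$. The set $\{1..N-1\}$ contains

$$\Big\lfloor\frac{N-1}{3M+1}\Big\rfloor\ge\frac{N-1-3M}{4M}\ge\frac{N+1}{8M}$$

disjoint blocks of $3M+1$ consecutive integers. One block $\{P..P+3M\}$ therefore contributes at most $8MD/(N+1)$ to the sum, and $|(z(k),v(k))|\le r\le\rho$ throughout this block.

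Replace the $3M$ steps from $z(P)$ to $z(P+3M)$ by the two links

$$z(P)\to z_s\to z(P+3M).$$

The removed steps cost at least $-3M\kappa_\ell r$, and the $2M$ new steps cost at most $2Kr$. The first step is unchanged because $P\ge1$. ∎

We call this path the *shortcut from $z$*.

**Theorem 1.** *Let Assumptions 1–7 hold. There is $\varepsilon_1\in\mathcal L$ such that the following holds for all $N\ge N_0$.*

*(i) Every nominal closed-loop sequence with $z_0\in\bar{\mathbb X}_\infty$ stays in $\bar{\mathbb X}_\infty$ and satisfies*

$$\frac1T\sum_{t=0}^{T-1}\ell(z_t,v_t)\le\frac{V_N(z_0)-V_N(z_T)}{T}+\ell_s+\varepsilon_1(N-1)\quad\text{for all }T\ge1, \tag{10}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(z_t,v_t)\le\ell_s+\varepsilon_1(N-1). \tag{11}$$

*(ii) Let $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$, as is the case if (4) is initially feasible with $\hat z(x(0))\in\bar{\mathbb X}_\infty$. Then, for all disturbances in $\mathbb W$, problem (4) is feasible at all times, the constraints hold, and $z_t=\hat z(x(t))$ is a nominal closed-loop sequence in $\bar{\mathbb X}_\infty$.*

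**Proof.** If $V_N(z)\le B$, we can follow the shortcut from $z$ to $z_s$ and remain there forever. Hence

$$V_N(z)\le B\quad\Longrightarrow\quad z\in\bar{\mathbb X}_\infty\ \text{ and }\ z_N^\star(1;z)\in\bar{\mathbb X}_\infty. \tag{12}$$

By (8) and (12), problem (4) is feasible at every $x\in\bar{\mathbb X}_\infty\oplus\Omega$, and $\hat z(x)\in\bar{\mathbb X}_\infty$.

(i) Let $z_t\in\bar{\mathbb X}_\infty$ and $y=z_N^\star(1;z_t)$. Then $y\in\bar{\mathbb X}_\infty$ by (8) and (12), and so $z_{t+1}\in\bar{\mathbb X}_\infty$. Since $y$ is a candidate in the problem (4) that defines $z_{t+1}$, we have $V_N(z_{t+1})\le V_N(y)$. Deleting the first step of the shortcut from $z_t$ leaves a path from $y$ that visits $z_s$. By waiting,

$$V_N(z_{t+1})\le V_N(y)\le V_N(z_t)-\ell(z_t,v_t)+\delta. \tag{13}$$

Summation gives (10) with $\varepsilon_1=\delta$, because $\delta(N)\le\delta(N-1)$. Estimate (11) follows since $V_N\ge N\min_{\bar{\mathbb Z}}\ell$.

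(ii) Let $x(t)\in\bar{\mathbb X}_\infty\oplus\Omega$, so that $z_t\in\bar{\mathbb X}_\infty$. From $(z_t,v_t)\in\bar{\mathbb Z}$ and $x(t)-z_t\in\Omega$ we get $(x(t),v_t)\in\mathbb Z_\pi$. Assumption 2 then gives

$$x(t+1)\in\{z_N^\star(1;z_t)\}\oplus\Omega\subseteq\bar{\mathbb X}_\infty\oplus\Omega,$$

and the claim follows by induction. ∎

**Remark 1.** Bounds on a real stage cost $L_\pi(x,v)=L(x,\pi(x,v))$ follow as in Corollary 1 of Schwenkel et al. (2019). If $\ell(z,v)=\max_{e\in\Omega}L_\pi(z+e,v)$, then $L_\pi(x(t),v_t)\le\ell(z_t,v_t)$, so (10) and (11) also bound the real average cost. If $\ell=L_\pi$, they do so after adding $\kappa_\ell\max_{e\in\Omega}\|e\|$ to the right-hand sides.

## 4. Practical Convergence

Since a nominal closed-loop sequence need not be a path, (6) does not apply to it. For convergence, the corresponding inequality is assumed.

**Assumption 8.** With $\lambda$ and $\alpha_\ell$ from Assumption 5, every $z\in\bar{\mathbb X}_\infty$ and $z^+\in\mathbb Z_{\rm cl}^+(z)$ satisfy, for $v=v_N^\star(0;z)$,

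$$\lambda(z^+)\le\lambda(z)+\ell(z,v)-\ell_s-\alpha_\ell(|(z,v)|). \tag{14}$$

The stage cost cancels when (13) and (14) are added. We therefore work with

$$W_N(z)=V_N(z)+\lambda(z)-V_N(z_s)+\delta. \tag{15}$$

The shortcut supplies the bounds on this function as well.

**Lemma 2.** *Let Assumptions 1–7 hold, $N\ge N_0$ and $c=\max\{2K,D/\rho\}$. Then*

$$V_N(y)\le V_N(z_s)+K|y|+\delta\qquad\text{for }|y|\le\rho, \tag{16}$$

$$0\le W_N(z)\le\min\{D,\,c|z|\}+2\delta\qquad\text{for }z\in\bar{\mathbb X}_\infty. \tag{17}$$

**Proof.** The link from $y$ to $z_s$, followed by the shortcut from $z_s\in\bar{\mathbb X}_\infty$, is a path of length $N$. This proves (16).

For the lower bound in (17), cut the shortcut from $z$ where it visits $z_s$. The first piece costs at least $-\lambda(z)$ by (7). The second costs at least $V_N(z_s)$ by waiting. Thus $V_N(z)+\delta\ge V_N(z_s)-\lambda(z)$, that is, $W_N(z)\ge0$.

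For the upper bound, (7) gives $V_N(z_s)\ge\inf\lambda$, so $W_N(z)\le D+\delta$ by (8). This suffices if $|z|>\rho$, since then $D\le c|z|$. If $|z|\le\rho$, applying (7) to the link from $z_s$ to $z$ gives $\lambda(z)\le K|z|$. Together with (16), this yields $W_N(z)\le2K|z|+2\delta$. ∎

**Theorem 2.** *Let Assumptions 1–7 hold. There are $\beta\in\mathcal{KL}$ and $\varepsilon_2\in\mathcal L$ such that, for every $N\ge N_0$ for which Assumption 8 holds, every nominal closed-loop sequence with $z_0\in\bar{\mathbb X}_\infty$ satisfies*

$$\|z_t-z_s\|\le\max\{\beta(\|z_0-z_s\|,t),\,\varepsilon_2(N)\}\qquad\text{for all }t\ge0. \tag{18}$$

**Proof.** Put $a_k=\alpha_\ell(|z_k|)$. Adding (13) and (14) gives $W_N(z_{k+1})\le W_N(z_k)-a_k+\delta$. Since $W_N\ge0$ along the sequence,

$$\sum_{k=j}^{t}(a_k-\delta)\le W_N(z_j)\qquad\text{for }0\le j\le t. \tag{19}$$

Let $d\ge0$ be any number with

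$$W_N(z_0)\le cd+2\delta. \tag{20}$$

Fix $t$ and put $\eta=cd/(t+1)+3\delta$. By (19) with $j=0$, the mean of $a_0,\dots,a_t$ is at most $\eta$. Hence there is a last index $j\le t$ with $a_j\le\eta$.

For this $j$, the first term of the sum in (19) is at least $-\delta$ and all later terms are positive. The sum is therefore at least $a_t-2\delta$. By (17),

$$a_t\le W_N(z_j)+2\delta\le c|z_j|+4\delta\le c\,\alpha_\ell^{-1}(\eta)+2\eta.$$

Define $\gamma\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\varepsilon_2\in\mathcal L$ by

$$\gamma(s)=\alpha_\ell^{-1}\big(c\,\alpha_\ell^{-1}(s)+2s\big),\qquad\beta(d,t)=\gamma\Big(\frac{2cd}{t+1}\Big),\qquad\varepsilon_2(N)=\gamma(6\delta(N)).$$

Since $\eta\le\max\{2cd/(t+1),6\delta\}$, we obtain

$$|z_t|\le\gamma(\eta)\le\max\{\beta(d,t),\varepsilon_2(N)\}. \tag{21}$$

By (17), the choice $d=|z_0|$ satisfies (20), which proves (18). ∎

## 5. Practical Asymptotic Stability

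Let $A=\{z_s\}\oplus\Omega$. Since $x(t)-z_t\in\Omega$, the real state satisfies

$$\|x(t)\|_A\le|z_t|. \tag{22}$$

Theorem 2 thus gives practical convergence to $A$. For stability, the estimate must depend on $\|x(0)\|_A$ instead of $|z_0|$.

**Assumption 9.** For all $z\in\mathbb R^n$, $\lambda(z)\le\lambda(z_s)$.

Assumption 9 of Schwenkel et al. (2019) also asks for a $\mathcal K_\infty$ bound on $\lambda(z_s)-\lambda(z)$, which we do not use.

**Theorem 3.** *Let Assumptions 1–7 and 9 hold, and take $\beta$ and $\varepsilon_2$ as constructed for Theorem 2. For every $N\ge N_0$ for which Assumption 8 holds, every $x(0)\in\bar{\mathbb X}_\infty\oplus\Omega$ and all disturbances in $\mathbb W$, the closed loop satisfies*

$$\|x(t)\|_A\le\max\{\beta(\|x(0)\|_A,t),\,\varepsilon_2(N)\}\qquad\text{for all }t\ge0.$$

**Proof.** By Theorem 1(ii), (21) and (22), it suffices to verify (20) for $z_0=\hat z(x(0))$ and $d=\|x(0)\|_A$. If $d>\rho$, then $D\le cd$, and (17) gives (20).

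Let $d\le\rho$. As $\Omega$ is compact, there is $y$ with $x(0)-y\in\Omega$ and $|y|=d$. This $y$ is a candidate in (4), so $V_N(z_0)\le V_N(y)$. Using $\lambda(z_0)\le0$ and (16),

$$W_N(z_0)\le V_N(y)-V_N(z_s)+\delta\le Kd+2\delta\le cd+2\delta.\qquad∎$$

## 6. Conclusion

Under the assumptions of Schwenkel et al. (2019), their feasibility, performance, convergence and stability results all follow from rerouting an optimal trajectory through the steady state. The rerouted trajectory shows that $V_N+\lambda$, shifted by a constant, has the bounds and the decrease needed for practical stability. A rotated OCP is therefore unnecessary, and one horizon threshold serves for all three theorems. The controller is unchanged, so we refer to the original paper for a numerical example.
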